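\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Pn{\mathbb{P}_n}
\def\E{\mathcal{E}}
\def\U{\mathcal{U}}
\def\e{\mathbf{e}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A short proof of asymptotic normality in latent factor regression with clusterable features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent factor regression, a response is linear in an unobserved vector that is measured only through noisy features. Bing, Bunea and Wegkamp estimate the regression coefficient by first locating the features that load on a single factor. Their main theorem asserts that each coordinate of the estimator is asymptotically normal, even if the dimensions grow and some features are selected by mistake.

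We give a short, self-contained proof. Each column of the estimated design matrix is an average of one fixed kernel over triples of selected indices, so selection errors are controlled by counting triples. Second moments and the normal equations then suffice. The argument also removes a logarithmic factor from the signal strength condition.

The variance in the original statement needs a correction, as an example with two features shows. We prove the theorem with the correct variance. The two expressions are asymptotically equivalent when the signal strength diverges.
\end{abstract}

\section{Introduction}

A latent factor regression links a response $Y\in\R$ and features $X\in\R^p$ to an unobserved $Z\in\R^K$ through
\begin{equation}\label{model}
Y=Z^\top\beta+\eps,\qquad X=AZ+W .
\end{equation}
Here $Z$, $W$ and $\eps$ are centered and mutually independent. We write $C=\Cov(Z)$, $\Gamma=\Cov(W)=\mathrm{diag}(\tau_1^2,\dots,\tau_p^2)$ and $\sigma^2=\EE\eps^2$. The data are $n$ independent copies of $(X,Y)$. All parameters, including $p$ and $K$, may depend on $n$.

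\citet{BBW}, hereafter BBW, study (\ref{model}) under the name Essential Regression. They assume that each factor has at least two \emph{pure variables}, that is, features loading on that factor alone. Neither $K$ nor the position of these variables is known. This separates their work from the likelihood theory of \citet{AR} and \citet{BL}. BBW estimate $\Theta=AC$ from a selected set of pure variables and solve the empirical version of $\Cov(X,Y)=\Theta\beta$ by least squares. Their main result, Theorem 4, is a central limit theorem for each coordinate of the solution $\wh\beta$. Its proof, the only one we know of, occupies much of their Appendices C--E and rests on their Lemmas 9--25. All numbers and formulas that we quote from BBW refer to the arXiv version.

\subsection{Our contributions}

\paragraph{A shorter proof.}
The main obstacle is that the selected set may contain nearly pure variables, and that it depends on the same data as the rest of the estimator. BBW carry these variables through their matrix expansions. We remove them at the start. A column of $\wh\Theta$ is an average over triples of selected indices, all terms of the average are close to each other, and few triples contain a wrongly selected index.

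What remains is an average of i.i.d.\ matrices. The signal strength condition is strong enough that its error may be measured in Frobenius norm, so no operator norm concentration is needed. Table \ref{tab} compares the two arguments. We invoke no lemma of BBW, and we also prove the selection guarantee that they quote. Beyond elementary inequalities, we use only the scalar Bernstein inequality and Lyapunov's central limit theorem.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.3cm}|p{5.7cm}|p{5.3cm}|}
\hline
Task & BBW & This paper\\ \hline
Selection guarantee & quoted from \citet{LOVE} & proved (Lemma \ref{lem_select})\\
Selection errors & termwise expansions (Lemmas 12, 14, 22, 25) & counting triples (Lemma \ref{lem_triples})\\
Invertibility and remainder & nets and operator norms (Lemmas 13, 15--18) & Markov's inequality and the normal equations\\
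Lyapunov condition & Rosenthal's inequality (Lemmas 21, 24) & triangle inequality (Lemma \ref{lem_moments})\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\paragraph{A corrected variance and a weaker signal condition.}
Theorem 4 of BBW is not true exactly as printed, because its variance omits two nonnegative terms. In the example of Remark \ref{rem_var}, the printed formula gives $5/2$ and the limiting variance is $3$. Our Theorem \ref{thm_main} concerns the same estimator and covers every sequence of models allowed by their theorem, with the correct variance. It recovers their conclusions unchanged when $\lambda_K$, the $K$th eigenvalue of $ACA^\top$, diverges. It also requires only $\lambda_K\gg p/\sqrt n$, in place of $\lambda_K\gg p\log(p\vee n)/\sqrt n$.

\paragraph{Relation to earlier work.}
We keep the overall plan of BBW, which is to compare with the estimator that knows the pure variables and to apply Lyapunov's theorem to a linear term. That term, the trace bound in (\ref{signal}), and the cancellation of $Z$ in (\ref{cancel}) all appear in their paper. Lemma \ref{lem_select} is due to \citet[Theorem 3]{LOVE}, and our proof follows their idea of examining row maxima. Identity (\ref{identity}) is a form of the classical perturbation formula for least squares \citep{Wedin}, which BBW use in terms of pseudo-inverses. Averaging a kernel over tuples is the device of \citet{Hoeffding}, applied here to features instead of observations. Estimating equations in which the features act as instruments for each other go back to \citet{Madansky}; see also \citet{Bollen} and, for averages over known groups, \citet{HLM}.

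\subsection{Organization of the paper}

Sections \ref{sec_model} and \ref{sec_est} recall the model class and the estimator. Section \ref{sec_main} states the theorem and compares it with the original. Appendices \ref{app_prelim} and \ref{app_proof} contain the whole proof.

\subsection{Notation}

We write $A_j\in\R^K$ for the $j$th row of $A$, and $\e_j$ for a coordinate vector of the appropriate dimension. Let $\Sigma=ACA^\top+\Gamma$, $\Omega=C^{-1}$, $\|v\|_C=(v^\top Cv)^{1/2}$ and $\ell_n=\log(p\vee n)$. The symbol $\Pn$ is the sample mean, and $\avg$ is the arithmetic mean over a finite index set. Sums and averages over $i\ne j$ run over ordered pairs. We use $\sigma_K(\cdot)$ for the $K$th singular value, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on any index.

\section{Modeling assumptions}\label{sec_model}

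The pure variables of factor $a$ form the set $I_a=\{i:A_i=\pm\e_a\}$. Put $m_a=|I_a|$ and $I=\bigcup_aI_a$.

\begin{ass}\label{ass_model}
There is a constant $\nu>0$ such that:
\begin{itemize}
\item[(A0)] $\|A_j\|_1\le1$ for every $j$;
\item[(A1)] $m_a\ge2$ for every $a$;
\item[(A2)] $|C_{aa'}|\le C_{aa}-\nu$ whenever $a\neq a'$. For $K=1$ we read this as $\nu\le C_{11}$.
\end{itemize}
\end{ass}

\section{Estimation of $\beta$}\label{sec_est}

Let $\wh\Sigma=\Pn XX^\top$ and $\wh h=\Pn XY$. The threshold is $\delta=c_0\sqrt{\ell_n/n}$, where $c_0>0$ is any constant for which
\begin{equation}\label{delta}
\PP\Big\{\max_{i\ne j}|\wh\Sigma_{ij}-\Sigma_{ij}|\le\delta\Big\}\to1 .
\end{equation}
Every sufficiently large $c_0$ qualifies (see Appendix \ref{app_prelim}). The estimator of BBW is computed as follows. The first step restates their Algorithm 1, which comes from \citet{LOVE}.

\begin{enumerate}
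\item[(1)] For each $i$, let
\[
N_i=\{i\}\cup\Big\{j\ne i:\ |\wh\Sigma_{ij}|\ge\max_{l\ne i}|\wh\Sigma_{il}|-2\delta\Big\}.
\]
Call $i$ \emph{accepted} if $i\in N_j$ for all $j\in N_i$. Start with an empty list and go through the accepted $i$. If $N_i$ meets a set in the list, replace the first such set by its intersection with $N_i$. Otherwise append $N_i$. The final list is $\wh I_1,\dots,\wh I_{\wh K}$.

\item[(2)] For each $a$, choose $i_a\in\wh I_a$. Set $\wh A_{i_aa}=1$, and $\wh A_{ia}=\mathrm{sign}(\wh\Sigma_{i_ai})$ for the other $i\in\wh I_a$. Let $\wh C_{aa}=\avg_{j\ne l\in\wh I_a}|\wh\Sigma_{jl}|$.

\item[(3)] Define $\wh\Theta\in\R^{p\times\wh K}$ column by column, and then $\wh\beta$, by
\begin{equation}\label{est}
\wh\Theta\e_a=\avg_{i\in\wh I_a}\wh A_{ia}\Big\{\wh\Sigma\e_i-(\wh\Sigma_{ii}-\wh C_{aa})\e_i\Big\},
\qquad
\wh\beta=(\wh\Theta^\top\wh\Theta)^{-1}\wh\Theta^\top\wh h .
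\end{equation}
\end{enumerate}

The labels and signs of the factors are not identified. As in BBW, we align them: the columns of $\wh A$, and with them the coordinates of $\wh\beta$, are permuted and multiplied by signs so that $\wh A_{ia}=A_{ia}$ for $i\in I_a$. By Lemma \ref{lem_select}, this is possible with probability tending to one.

\section{Statistical guarantees}\label{sec_main}

\subsection{Assumptions}

\begin{ass}\label{ass_subg}
For positive constants $\gamma_\eps,\gamma_w,\gamma_z,B_z$, the variable $\eps$ is $\gamma_\eps$-sub-Gaussian, the entries of $W$ are independent and $\gamma_w$-sub-Gaussian, the vector $C^{-1/2}Z$ is $\gamma_z$-sub-Gaussian, and $\max_aC_{aa}\le B_z$. Moreover, $\gamma_\eps\lesssim\sigma$ and $\gamma_w\lesssim\min_{i\in I}\tau_i$.
\end{ass}

Define
\[
I_a^+=\Big\{j:|A_{ja}|\ge1-\frac{4\delta}{\nu}\Big\},\quad
\rho_a=1-\frac{m_a}{|I_a^+|},\quad
t_a=\avg_{i\in I_a}\tau_i^2,\quad
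s^2=\sigma^2+\sum_{a=1}^K\frac{t_a\beta_a^2}{m_a}.
\]
The elements of $I_a^+\setminus I_a$ are the \emph{quasi-pure} variables, and $\rho_a$ is their proportion in $I_a^+$. Let $\bar\rho^2=\sum_a\rho_a^2$.

\begin{ass}\label{ass_rho}
$\bar\rho^2\ell_n=O(1)$ and $\sqrt{\ell_n}\sum_a\rho_a|\beta_a|=o(s)$.
\end{ass}

\begin{ass}\label{ass_C}
The eigenvalues of $C$ are at least a constant $C_{\min}>0$.
\end{ass}

\begin{ass}\label{ass_signal}
$\ell_n=o(n)$ and $\zeta_n:=p/(\lambda_K\sqrt n)\to0$.
\end{ass}

\subsection{Component-wise asymptotic normality of $\wh\beta$}

Fix $k\le K$, possibly depending on $n$, and put
\[
g=(\Theta^\top\Theta)^{-1}\e_k,\qquad b=Cg,\qquad u=\Theta g=Ab .
\]

\begin{thm}\label{thm_main}
Let Assumptions \ref{ass_model}--\ref{ass_signal} hold. With probability tending to one, $\wh K=K$ and $\wh\Theta^\top\wh\Theta$ is invertible. Furthermore,
\[
\sqrt{n/V_k}\,(\wh\beta_k-\beta_k)\overset{d}{\longrightarrow}N(0,1),
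\]
where, with $\Delta_a=(m_a-1)^{-2}\sum_{i\ne j\in I_a}\tau_i^2\tau_j^2-t_a^2$,
\begin{equation}\label{V}
V_k=s^2\big(\Omega_{kk}+u^\top\Gamma u\big)+\Big(\sum_ab_a\beta_at_a\Big)^2+2\sum_ab_a^2\beta_a^2\Delta_a .
\end{equation}
This variance satisfies
\begin{equation}\label{Vbounds}
1\le\frac{V_k}{s^2\Omega_{kk}}\le1+\frac{8\max_j\tau_j^2}{\lambda_K}.
\end{equation}
In particular, $V_k$ may be replaced by $s^2\Omega_{kk}$ if $\lambda_K/\max_j\tau_j^2\to\infty$.
\end{thm}

\paragraph{Outline of the proof.}
Lemmas \ref{lem_select} and \ref{lem_triples} replace $\wh\Theta$ by a sample mean, and Lemma \ref{lem_moments} bounds the moments of its summand. This controls four norms. One of them gives invertibility. The other three, inserted in the normal equations, reduce $\wh\beta_k-\beta_k$ to a scalar sample mean. Lemma \ref{lem_var} computes its variance. The details are in Appendix \ref{app_proof}.

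\begin{remark}[The hypotheses of BBW imply ours]
Their Theorem 4 is stated for $\Gamma=\tau^2\mathbf I_p$ and $m_1=\dots=m_K=m$, so that $s^2=\sigma^2+\tau^2\|\beta\|_2^2/m$. It requires Assumptions \ref{ass_model}, \ref{ass_subg} and \ref{ass_C}, together with
\[
m\bar\rho^2\ell_n\to0\qquad\text{and}\qquad\zeta_n\ell_n\to0 .
\]
The first limit gives Assumption \ref{ass_rho}, because $\sum_a\rho_a|\beta_a|\le\bar\rho\|\beta\|_2\lesssim\bar\rho\sqrt m\,s$. The second gives Assumption \ref{ass_signal}, because $\lambda_K\le B_zp$ by (\ref{signal}). For unequal group sizes, Assumption \ref{ass_rho} follows from $\ell_n\sum_am_a\rho_a^2\to0$ by the Cauchy--Schwarz inequality.
\end{remark}

\begin{remark}[The correction is necessary]\label{rem_var}
In the setting of BBW we have $t_a=\tau^2$, $\Delta_a=\tau^4/(m-1)$ and $u_i=\pm b_a$ for $i\in I_a$. Their printed variance and (\ref{V}) then read
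\begin{align*}
V_k^{\circ}&=s^2\big(\Omega_{kk}+\tau^2\e_k^\top(\Theta^\top\Theta)^{-1}\e_k\big)+\frac{\tau^4}{m-1}\sum_ab_a^2\beta_a^2,\\
V_k&=V_k^{\circ}+\tau^4(b^\top\beta)^2+\frac{\tau^4}{m-1}\sum_ab_a^2\beta_a^2 .
\end{align*}
So the printed limit holds if and only if $V_k/V_k^\circ\to1$. Since $s^2\Omega_{kk}\le V_k^\circ\le V_k$, this is the case when $\lambda_K/\tau^2\to\infty$. The discrepancy arises in the proof of their Lemma 20, where the terms $W_iW_j$ and $W_jW_i$ are counted as uncorrelated.

Here is a check that does not use Theorem \ref{thm_main}. Take $K=1$, $A=(1,1)^\top$, $\beta=1$, and let $Z,W_1,W_2,\eps$ be independent standard normal variables. All hypotheses of BBW hold, and $V_1^\circ=(3/2)^2+1/4=5/2$. Let $\bar X$ and $\bar W$ denote the means of the two coordinates. When $\wh\Sigma_{12}>0$, we have $\wh\Theta=\wh\Sigma_{12}(1,1)^\top$, and hence
\[
\wh\beta-1=\frac{\Pn(\bar XY-X_1X_2)}{\Pn X_1X_2}
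=\frac{\Pn(Z\eps+\bar W\eps-Z\bar W-W_1W_2)}{\Pn X_1X_2}.
\]
The denominator tends to $1$. The four products are uncorrelated, with variances $1$, $1/2$, $1/2$ and $1$. The limiting variance is therefore $3$, in agreement with (\ref{V}).
\end{remark}

\appendix

\section{Preliminaries}\label{app_prelim}

Assumptions \ref{ass_model}--\ref{ass_signal} are in force from now on. We take $n$ large, so that $\delta$ is small.

\paragraph{Signs.}
Replacing $X_j$ by $-X_j$ preserves the assumptions, $V_k$ and the sets $\wh I_a$. After alignment it only negates row $j$ of $\wh\Theta$ and of $\wh h$, so it preserves $\wh\beta$ too. The sets $I_a^+$ are disjoint by (A0). We may therefore assume that $A_{ia}>0$ for all $i\in I_a^+$. For such $i$ we have $\|A_i-\e_a\|_1\le2(1-A_{ia})$. As the entries of $C$ are bounded by $B_z$, it follows that
\begin{equation}\label{near}
\|A_i-\e_a\|_1\lesssim\delta,\qquad A_i^\top Cy=\e_a^\top Cy+O(\delta)\qquad(i\in I_a^+,\ \|y\|_1\le1).
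\end{equation}

\paragraph{Population bounds.}
The number $\lambda_K$ is the smallest eigenvalue of $C^{1/2}A^\top AC^{1/2}$. This matrix dominates $2C$ by (A1), and its trace is $\sum_jA_j^\top CA_j\le B_zp$. Hence
\begin{equation}\label{signal}
2C_{\min}\le\lambda_K\le B_zp/K,\qquad\Theta^\top\Theta\succeq\lambda_KC .
\end{equation}
Consequently $\lambda_K\|g\|_C^2\le\|u\|_2^2=g^\top\e_k\le\|g\|_C\,\Omega_{kk}^{1/2}$. Since $1/B_z\le\Omega_{kk}\le1/C_{\min}$, we get
\begin{equation}\label{gu}
\|g\|_C\lesssim1/\lambda_K,\qquad\|u\|_2^2\le\Omega_{kk}/\lambda_K\lesssim1 .
\end{equation}
Also $\Theta^\top u=\e_k$, so $A^\top u=\Omega\e_k$ and $\|A^\top u\|_C^2=\Omega_{kk}$.

\paragraph{The good event.}
Assumption \ref{ass_subg} gives
\begin{equation}\label{subg}
\|x^\top X\|_{\psi_2}\lesssim\|A^\top x\|_C+\|x\|_2\qquad(x\in\R^p).
\end{equation}
By the bounds above, the right side is $O(1)$ on the set $\U=\{u,\e_1,\dots,\e_p\}$.

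We use Bernstein's inequality in the following form \citep[Lemma 2.7.7 and Corollary 2.8.3]{Vershynin}. If $\|U\|_{\psi_2},\|U'\|_{\psi_2}\le B$, then $\PP\{|\Pn UU'-\EE UU'|>t\}\le2e^{-cnt^2}$ for $0<t\le1$, where $c>0$ depends only on $B$. A union bound over pairs in $\U$ proves (\ref{delta}) for large $c_0$. For a large constant $c_1$, it also shows that the event
\[
\E=\Big\{\max_{i\ne j}|\wh\Sigma_{ij}-\Sigma_{ij}|\le\delta\Big\}\cap\Big\{\max_{x,y\in\U}|x^\top(\wh\Sigma-\Sigma)y|\le c_1\delta\Big\}
\]
has probability tending to one.

\paragraph{The oracle.}
Let $\Pi\in\R^{p\times K}$ have entries $\Pi_{ia}=1\{i\in I_a\}/m_a$, so that $A^\top\Pi=\mathbf I_K$. Let $G$ be the random diagonal matrix with
\[
G_{ii}=X_i^2-\avg_{j\ne l\in I_a}X_jX_l\quad(i\in I_a),\qquad G_{ii}=0\quad(i\notin I).
\]
Put $w=\Pi\beta$ and $\eta=Y-w^\top X=\eps-w^\top W$. Then $\EE\eta^2=\sigma^2+w^\top\Gamma w=s^2$. Finally, define
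\begin{equation}\label{oracle}
M=(XX^\top-G)\Pi,\qquad\wt\Theta=\Pn M,\qquad R=XY-M\beta=X\eta+Gw .
\end{equation}

\section{Proof of Theorem \ref{thm_main}}\label{app_proof}

\subsection{Main proof}

We work on $\E$, where $\wh K=K$ by Lemma \ref{lem_select}. Let $D=\wh\Theta-\Theta$ and $r=\wh h-\wh\Theta\beta$.

\paragraph{Step 1: four norms.}
Note that $r-\Pn R=(\wt\Theta-\wh\Theta)\beta$. Lemma \ref{lem_triples} and Assumptions \ref{ass_rho} and \ref{ass_C} give, uniformly in $x\in\U$ and $v\in\R^K$,
\begin{equation}\label{replace}
|x^\top(\wh\Theta-\wt\Theta)v|\lesssim\delta\bar\rho\|v\|_2\lesssim\frac{\|v\|_C}{\sqrt n},\qquad
|x^\top(r-\Pn R)|\lesssim\delta\sum_a\rho_a|\beta_a|=o\Big(\frac s{\sqrt n}\Big).
\end{equation}
By Lemma \ref{lem_moments}, $x^\top(\wt\Theta-\Theta)v$ and $x^\top\Pn R$ are centered sample means, with variances $O(\|v\|_C^2/n)$ and $O(s^2/n)$. Therefore
\[
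\EE\big[(x^\top Dv)^2\,1_\E\big]\lesssim\|v\|_C^2/n,\qquad\EE\big[(x^\top r)^2\,1_\E\big]\lesssim s^2/n .
\]
Sum these over coordinate vectors and apply Markov's inequality. With $\|\e_a\|_C^2\le B_z$ and (\ref{gu}), this yields
\begin{equation}\label{four}
\begin{aligned}
\|D\|_F&=O_p\big(\sqrt{pK/n}\big),&\qquad\|D^\top u\|_2&=O_p\big(\sqrt{K/n}\big),\\
\|Dg\|_2&=O_p\big(\lambda_K^{-1}\sqrt{p/n}\big),&\|r\|_2&=O_p\big(s\sqrt{p/n}\big).
\end{aligned}
\end{equation}

\paragraph{Step 2: invertibility.}
By (\ref{signal}), $\sigma_K(\Theta)\ge\sqrt{C_{\min}\lambda_K}$ and $\sqrt{pK/n}\lesssim\zeta_n\sqrt{\lambda_K}$. Since $\zeta_n\to0$, with probability tending to one
\[
\sigma_K(\wh\Theta)\ge\sigma_K(\Theta)-\|D\|_F\ge\tfrac12\sqrt{C_{\min}\lambda_K}.
\]

\paragraph{Step 3: linearization.}
Let $d=\wh\beta-\beta$ and $q=\wh h-\wh\Theta\wh\beta$. Then $r=\wh\Theta d+q$, and the normal equations say that $\wh\Theta^\top q=0$. Thus
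\[
\|q\|_2\le\|r\|_2,\qquad\|d\|_2\le\|r\|_2/\sigma_K(\wh\Theta).
\]
Multiply $r=\wh\Theta d+q$ by $u^\top$. Using $\Theta^\top u=\e_k$ in the first term and $u=\wh\Theta g-Dg$ in the second, we obtain
\begin{equation}\label{identity}
u^\top r=d_k+(D^\top u)^\top d-(Dg)^\top q .
\end{equation}
By (\ref{four}) and Step 2,
\[
|d_k-u^\top r|\le\bigg(\frac{\|D^\top u\|_2}{\sigma_K(\wh\Theta)}+\|Dg\|_2\bigg)\|r\|_2
=\frac s{\sqrt n}\,O_p\bigg(\sqrt{\frac{pK}{n\lambda_K}}+\frac p{\lambda_K\sqrt n}\bigg)=\frac s{\sqrt n}\,O_p(\zeta_n).
\]
Together with (\ref{replace}) for $x=u$, this shows that
\[
\wh\beta_k-\beta_k=\Pn\xi+o_p(s/\sqrt n),\qquad\xi:=u^\top R .
\]

\paragraph{Step 4: the limit.}
By Lemmas \ref{lem_moments} and \ref{lem_var}, $\EE\xi=0$, $\EE\xi^2=V_k\ge s^2/B_z$ and $\EE\xi^4\lesssim s^4$. The Lyapunov ratio $\EE\xi^4/(nV_k^2)$ is $O(1/n)$, so $\sqrt{n/V_k}\,\Pn\xi$ converges in distribution to $N(0,1)$. The remainder in Step 3 is $o_p(\sqrt{V_k/n})$, and (\ref{Vbounds}) is part of Lemma \ref{lem_var}. \qed

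\subsection{Lemmas used in the proof}

\begin{lemma}\label{lem_select}
On $\E$ we have $\wh K=K$ and, after relabeling, $I_a\subseteq\wh I_a\subseteq I_a^+$ for every $a$. Moreover, $\wh\Sigma_{ij}>0$ for all distinct $i,j\in\wh I_a$, so $\wh A_{ia}=1$ for all $i\in\wh I_a$.
\end{lemma}

\begin{lemma}\label{lem_triples}
On $\E$ we have $|x^\top(\wh\Theta-\wt\Theta)\e_a|\lesssim\rho_a\delta$ for every $x\in\U$ and every $a$.
\end{lemma}

\begin{lemma}\label{lem_moments}
We have $\EE M=\Theta$ and $\EE R=0$. For $x\in\U$ and $v\in\R^K$,
\[
\|x^\top Mv\|_{L^4}\lesssim\|v\|_C,\qquad\|x^\top R\|_{L^4}\lesssim s .
\]
\end{lemma}

\begin{lemma}\label{lem_var}
The second moment of $u^\top R$ equals $V_k$ in (\ref{V}), and (\ref{Vbounds}) holds.
\end{lemma}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem_select}]
Let $\mu_i=\max_{j\ne i}|\Sigma_{ij}|$. On $\E$, for $j\ne i$,
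\begin{equation}\label{sandwich}
|\Sigma_{ij}|=\mu_i\quad\Longrightarrow\quad j\in N_i\quad\Longrightarrow\quad|\Sigma_{ij}|\ge\mu_i-4\delta .
\end{equation}
By (A0) and (A2),
\begin{equation}\label{gap}
|\Theta_{ja}|\le|A_{ja}|C_{aa}+(1-|A_{ja}|)(C_{aa}-\nu)=C_{aa}-\nu(1-|A_{ja}|).
\end{equation}
Give each index $i$ a \emph{label} $a$ that maximizes $|\Theta_{ia}|$. We make three observations.
\begin{enumerate}
\item[(i)] \emph{If $i$ has label $a$, then $\mu_i=|\Theta_{ia}|$ and $I_a\subseteq N_i$.} Indeed, $|\Sigma_{ij}|=|\sum_{a'}\Theta_{ia'}A_{ja'}|\le|\Theta_{ia}|$ for $j\ne i$, with equality on the nonempty set $I_a\setminus\{i\}$. Now use (\ref{sandwich}).

\item[(ii)] \emph{If $i\in I_a^+$, then $i$ has label $a$ and $N_i\subseteq H_a:=\{j:|A_{ja}|>1/2\}$.} By (\ref{near}), $\Theta_{ia'}=C_{aa'}+O(\delta)$ for all $a'$. So the label is $a$ by (A2), and $\mu_i=C_{aa}+O(\delta)$. For $j\in N_i\setminus\{i\}$, (\ref{near}) and (\ref{sandwich}) give $|\Theta_{ja}|\ge C_{aa}-O(\delta)$. Then (\ref{gap}) gives $|A_{ja}|\ge1-O(\delta)$.

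\item[(iii)] \emph{If $i\in I_a$, then $N_i\subseteq I_a^+$.} Here $\mu_i=C_{aa}$ and $\Sigma_{ij}=\Theta_{ja}$ exactly. The same argument gives $|A_{ja}|\ge1-4\delta/\nu$.
\end{enumerate}

Every $i\in I_a$ is accepted: each $j\in N_i$ has label $a$ by (iii) and (ii), so $i\in N_j$ by (i). Conversely, let $i$ be accepted with label $a$, and take $j\in I_a\subseteq N_i$. Then $i\in N_j\subseteq I_a^+$, and so $I_a\subseteq N_i\subseteq H_a$.

The sets $H_a$ are disjoint by (A0). By induction, the list therefore holds one set for each label met so far, namely the intersection of the corresponding $N_i$. The final set with label $a$ contains $I_a$, and it lies in $I_a^+$ by (iii). Lastly, $\wh\Sigma_{ij}=C_{aa}+O(\delta)>0$ for distinct $i,j\in I_a^+$, by (\ref{near}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_triples}]
For a set $S$ of indices, let $T(S)=\{(i,j,l)\in S^3:j\ne l\}$. Consider the kernel
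\[
f(i,j,l)=x^\top\wh\Sigma\e_i-x_i(\wh\Sigma_{ii}-\wh\Sigma_{jl}).
\]
By (\ref{est}), Lemma \ref{lem_select} and (\ref{oracle}),
\[
x^\top\wh\Theta\e_a=\avg_{T(\wh I_a)}f,\qquad x^\top\wt\Theta\e_a=\avg_{T(I_a)}f .
\]
On $\E$, replacing $\wh\Sigma$ by $\Sigma$ changes $f$ by $O(\delta)$, and the two terms $x_i\tau_i^2$ then cancel. Thus, uniformly on $T(I_a^+)$,
\[
f(i,j,l)=x^\top\Theta A_i-x_i\big(A_i^\top CA_i-A_j^\top CA_l\big)+O(\delta)=x^\top\Theta\e_a+O(\delta).
\]
The last step uses (\ref{near}) and the fact that the entries of $\Theta^\top x=\Cov(Z,x^\top X)$ are $O(1)$.

The two averages therefore differ by at most $O(\delta)$ times the fraction of triples in $T(\wh I_a)$ that lie outside $T(I_a)$. Each coordinate of a uniformly chosen triple is uniform on $\wh I_a$. By a union bound, that fraction is at most $3(1-m_a/|\wh I_a|)\le3\rho_a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_moments}]
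We have $\EE G_{ii}=\tau_i^2$ for $i\in I$, and the other rows of $\Pi$ vanish. Hence $\EE M=ACA^\top\Pi=\Theta$ and $\EE R=\EE XY-\Theta\beta=0$.

Since $\|G_{ii}\|_{L^4}\lesssim1$, the triangle and Cauchy--Schwarz inequalities give
\[
\|x^\top Gy\|_{L^4}\lesssim\sum_i|x_iy_i|\lesssim\|y\|_2\qquad(x\in\U,\ y\in\R^p).
\]
By (\ref{oracle}), H\"older's inequality and (\ref{subg}),
\begin{align*}
\|x^\top Mv\|_{L^4}&\lesssim\|x^\top X\|_{L^8}\|X^\top\Pi v\|_{L^8}+\|\Pi v\|_2\lesssim\|v\|_C+\|v\|_2\lesssim\|v\|_C,\\
\|x^\top R\|_{L^4}&\lesssim\|x^\top X\|_{L^8}\|\eta\|_{L^8}+\|w\|_2\lesssim\gamma_\eps+\|w\|_2\lesssim s .
\end{align*}
The final inequality uses $s^2=\sigma^2+w^\top\Gamma w$ and the lower bounds in Assumption \ref{ass_subg}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_var}]
For $i\in I_a$ we have $u_i=b_a$, $w_i=\beta_a/m_a$ and $X_i=Z_a+W_i$. Therefore $u^\top Gw=\sum_ab_a\beta_a\avg_{i\in I_a}G_{ii}$, where
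\begin{equation}\label{cancel}
\avg_{i\in I_a}G_{ii}=\frac12\avg_{i\ne j\in I_a}(X_i-X_j)^2=\avg_{i\in I_a}W_i^2-\avg_{i\ne j\in I_a}W_iW_j .
\end{equation}
It follows that
\[
Q:=(u^\top W)(w^\top W)-u^\top Gw=\sum_{i,j}\kappa_{ij}u_iw_jW_iW_j ,
\]
where $\kappa_{ii}=0$, $\kappa_{ij}=m_a/(m_a-1)$ for distinct $i,j$ in the same $I_a$, and $\kappa_{ij}=1$ otherwise. Since $A^\top u=\Omega\e_k$,
\[
u^\top R=(\e_k^\top\Omega Z)\,\eta+(u^\top W)\,\eps-Q .
\]
The first term is centered given $(W,\eps)$, and the second is centered given $W$. The three terms are thus uncorrelated, and
\begin{equation}\label{three}
\EE(u^\top R)^2=s^2\Omega_{kk}+\sigma^2u^\top\Gamma u+\EE Q^2 .
\end{equation}
The products $W_iW_j$ with $i<j$ are orthogonal, so
\[
\EE Q^2=\frac12\sum_{i,j}\kappa_{ij}^2(u_iw_j+u_jw_i)^2\tau_i^2\tau_j^2 .
\]
If every $\kappa_{ij}$ were $1$, the right side would equal $(u^\top\Gamma u)(w^\top\Gamma w)+(u^\top\Gamma w)^2$. As $w$ vanishes outside $I$, the actual summands differ from those only on the blocks $I_a\times I_a$. There $u_iw_j+u_jw_i=2b_a\beta_a/m_a$, and hence
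\[
\EE Q^2=(u^\top\Gamma u)(w^\top\Gamma w)+(u^\top\Gamma w)^2+2\sum_ab_a^2\beta_a^2\Delta_a .
\]
Inserting this and $u^\top\Gamma w=\sum_ab_a\beta_at_a$ in (\ref{three}) gives (\ref{V}).

Finally, $\kappa_{ij}\le2$ and the Cauchy--Schwarz inequality imply $\EE Q^2\le8(u^\top\Gamma u)(w^\top\Gamma w)$. So (\ref{three}) gives $0\le V_k-s^2\Omega_{kk}\le8s^2u^\top\Gamma u$, and (\ref{Vbounds}) follows from (\ref{gu}).
\end{proof}

\end{document}
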